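# Quantum Capacity of Noiseless Channels with Incoherent Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noiseless channel can lose quantum capacity when both the sender and the receiver are restricted to incoherent operations and their reference bases are misaligned. We determine this capacity for every finite-dimensional isometric channel. The formula has no regularization over channel uses: it optimizes three matrix norms along polynomial curves through the isometry. The converse is exponentially strong, and maximally incoherent decoders achieve no higher rate. The formula yields an entropic upper bound, which is attained when a sufficiently large Fourier channel is used in parallel. A qubit rotation alone stays strictly below this bound unless the two bases are aligned or unbiased. The capacity is therefore strictly superadditive even for two noiseless qubit channels. For a rotation that flips a basis state with probability $\varepsilon\to0$, the capacity is $1-h_2(\varepsilon)+2\varepsilon\log_2\!\big(\tfrac e\pi\ln\tfrac1\varepsilon\big)+o(\varepsilon)$.

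## I. Introduction

Two laboratories joined by a perfect quantum wire can communicate at the full rate in any pair of known bases, provided that one of them can rotate its basis. In the resource theory of coherence, this rotation is not free [1, 2]. Each party has a reference basis and is limited to incoherent operations (IO) in that basis. Chitambar and Hsieh studied entanglement distillation under such local restrictions [3]. Baheti and Horodecki ask how much coherence can be delivered between misaligned bases [4].

Shaya and Baghali Khanian introduced quantum capacities with incoherent coding maps [5]. They found a single-letter formula for an IO encoder and an unrestricted decoder, and proved that an IO decoder retains at least half of this rate. With both maps IO, their general characterization still optimizes over block lengths. They evaluate it for channels that create no coherence, and for flagged unitaries whose nonzero entries have equal modulus. This leaves out a generic qubit rotation. If the rotation flips a basis state with probability $\varepsilon$, their bounds place the loss of rate between $\frac12\log\frac1{1-\varepsilon}$ and the binary entropy $h_2(\varepsilon)$. These differ by an unbounded factor as $\varepsilon\to0$.

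We ask what misalignment alone costs: what is the capacity of a perfect wire between two incoherent parties? Theorem 1 answers this for every finite-dimensional isometry $V$, with an IO encoder and a decoder that is IO or maximally incoherent (MIO). A rate is achievable exactly when, for some input distribution, the minimum of three weighted norms has geometric mean at least one on the boundary of every polynomial disc centered at $V$. This also settles, for noiseless channels, the question of Ref. [5] of what determines the rate retained by an IO decoder.

Counting the coherence in the channel output suggests the rate $\frac12[H(Y)+I(X;Y)]$, where $X$ is the basis input and $Y$ is the outcome in the receiver's basis. Theorem 2 shows that its maximum is an upper bound. It is exactly the rate that $V$ adds to a sufficiently large Fourier channel.

Without such a partner, the count can be wrong. Theorem 3 shows that a qubit rotation attains the entropic bound only for aligned or unbiased bases. For a small rotation, the true loss is asymptotically twice the predicted one, and the next term contains an iterated logarithm. A Hadamard channel used in parallel restores the predicted loss, which gives strict superadditivity (Corollary 4).

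The proof turns codes into polynomials and back. It uses Poletsky's disc theorem [6], the postselection technique [7], restricted invertibility [8, 9], and the subcode lemma of Ref. [5]. One step amplifies an exponentially small overlap by approximating a tensor-power projector. It is an analytic variant of the polynomial approximations in recent strong converses [10, 11]. Polynomial hulls and analytic discs have also been applied to Rényi divergences [12].

## II. Communication model

### A. Incoherent operations

The systems $A$ and $B$ have dimensions $d$ and $d_B$, and reference bases $\{|x\rangle\}$ and $\{|y\rangle\}$. Several copies carry the product basis. A channel is IO if it has Kraus operators with at most one nonzero entry in each column. It is MIO if it maps diagonal states to diagonal states. Every IO channel is MIO.

### B. Codes and capacities

We consider the channel $\rho\mapsto V\rho V^\dagger$ for an isometry $V:A\to B$, and write $V_{yx}=\langle y|V|x\rangle$ and $V_n=V^{\otimes n}$. As in Ref. [5], an $n$-use code of dimension $M$ consists of an encoder $\mathbb C^M\to A^n$ and a decoder $B^n\to\mathbb C^M$, with no other resources. If their Kraus operators are $E_j$ and $D_a$, the entanglement fidelity is

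$$F_e=\frac1{M^2}\sum_{j,a}\big|\operatorname{tr}(D_aV_nE_j)\big|^2. \tag{1}$$

We use the same expression for trace-nonincreasing decoders. A rate $R$ is achievable if some sequence of codes has $F_e\to1$ and $\liminf n^{-1}\log M\ge R$. The supremum of achievable rates with an IO encoder is $Q^{\rm IO,IO}(V)$ or $Q^{\rm IO,MIO}(V)$, according to the class of the decoder.

### C. Norms and information measures

We write $\log$ for the binary logarithm and $\ln$ for the natural one. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For a vector, $\|v\|_{\ell_1}$ is the sum of the moduli of its coordinates. For a matrix $G:A\to B$, we also use

$$\|G\|_{\rm r}=\sum_y\max_x|G_{yx}|.$$

An input distribution $p$ is identified with the diagonal matrix having entries $p_x$. It defines random variables with $\Pr(X=x,Y=y)=p_x|V_{yx}|^2$. We denote the distribution of $Y$ by $q$.

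## III. Quantum capacity of an isometry

For an input distribution $p$ and a rate $R\ge0$, put

$$\mu_{p,R}(G)=\min\Big\{\|G\sqrt p\|_2,\;\;2^{-R/2}\|G\sqrt p\|_1,\;\;2^{-R}\|G\|_{\rm r}\Big\}. \tag{2}$$

A *disc through $V$* is a polynomial $G(z)=V+zG_1+\dots+z^kG_k$ whose coefficients are $d_B\times d$ matrices. We call $(p,R)$ *feasible* if every such disc satisfies

$$J_G(p,R):=\frac1{2\pi}\int_{-\pi}^{\pi}\log\mu_{p,R}\big(G(e^{i\alpha})\big)\,d\alpha\;\ge\;0. \tag{3}$$

**Theorem 1 (Capacity of a noiseless channel).** *For every finite-dimensional isometry $V$,*

$$Q^{\rm IO,IO}(V)=Q^{\rm IO,MIO}(V)=\max\{R\ge0:\ (p,R)\text{ is feasible for some }p\}. \tag{4}$$

*For every larger $R$ there is $\gamma>0$ such that each $n$-use code with an IO encoder, a MIO decoder and $M\ge2^{nR}$ has $F_e\le(n+1)^{3d/2}2^{-\gamma n}$.*

Only matrices of a single channel use appear in Eq. (4). The degree of the disc is unrestricted, so the optimization is infinite-dimensional.

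A disc with $J_G<0$ disproves feasibility. To prove feasibility, it suffices to give a *certificate*. This is a plurisubharmonic function $u$ on the space of matrices with

$$u\le\log\mu_{p,R},\qquad u(V)=0,\qquad u(cG)=u(G)+\log|c|\quad(c\in\mathbb C). \tag{5}$$

Every feasible pair has a certificate (Lemma 5).

The three norms correspond to three requirements on a decoder. Its rows must approximate the outputs $V_n|x\rangle$ of the codewords. They must be nearly orthogonal, so that the decoder is a contraction. Finally, few rows may overlap any one output basis state, so that the decoder can be made incoherent. The theorem says when all three requirements can be met at once.

For the converse, we associate with each code a polynomial of degree $n$ in the entries of $G$. Up to factors polynomial in $n$, it is bounded by $\mu_{p,R}^n$ and is at least $F_e$ at $V$. Subharmonicity along a disc then bounds $F_e$. For achievability, a certificate supplies such a polynomial. After amplification, its coefficients give approximate output vectors, from which we select a code. Both proofs are in Appendix B.

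### A. Relation to entropic quantities

Suppose that a code has rate $R$. A measurement in the receiver's basis leaves about $R-I(X;Y)$ bits of the codeword undetermined per use, while the channel output carries about $H(Y)-R$ bits of coherence. Equating these numbers is only a heuristic, but it suggests the definition

$$Q_{\rm ent}(V)=\max_p\tfrac12\big[H(Y)+I(X;Y)\big].$$

Let $F_N$ be the Fourier transform in dimension $N$. Its capacity is $\frac12\log N$ [5].

**Theorem 2 (Entropic bounds).** *For every finite-dimensional isometry $V$,*

$$\max_pI(X;Y)\le Q^{\rm IO,IO}(V)\le Q_{\rm ent}(V). \tag{6}$$

*For every $N\ge d_B$,*

$$Q^{\rm IO,IO}(V\otimes F_N)=Q_{\rm ent}(V)+\tfrac12\log N. \tag{7}$$

The first inequality is Proposition 14 of Ref. [5]. The other statements are proved in Appendix C. The upper bound uses only the first and third norms in Eq. (2). In Eq. (7), the Fourier channel provides enough room to meet the orthogonality requirement at no further cost.

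## IV. Examples

### A. Fourier channels

The constant disc gives $Q^{\rm IO,IO}(V)\le\log\|V\|_{\rm r}$, which also follows from the probability bound of Ref. [5]. For $F_N$, the right-hand side is $\frac12\log N$. The function $u(G)=\log(|\operatorname{tr}F_N^\dagger G|/N)$ is a certificate for this rate with uniform $p$, which recovers the known value.

### B. Qubit rotations

Up to diagonal unitaries and a bit flip, which are free, every qubit unitary has the form

$$U_\theta=\cos\theta\,I+i\sin\theta\,\sigma_x,\qquad 0\le\theta\le\pi/4.$$

Put $\varepsilon=\sin^2\theta$ and $\phi(r)=\frac12\ln(1+r^2)$. The bounds in Eq. (6) are $1-h_2(\varepsilon)$ and $1-\frac12h_2(\varepsilon)$.

**Theorem 3 (Qubit rotations).** *Let $0<\theta<\pi/4$.*

*(a) The capacity is $Q^{\rm IO,IO}(U_\theta)=1-s_*/\ln2$, where $s_*$ is the least $s$ for which some subharmonic function $g$ on $\mathbb C$ satisfies $g(i\tan\theta)=\phi(\tan\theta)$ and*

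$$g(\zeta)\le\min\Big\{\phi(|\zeta|),\;\;\frac s2+\ln\frac{|1+\zeta|+|1-\zeta|}2,\;\;s+\ln\max\{1,|\zeta|\}\Big\}. \tag{8}$$

*(b) The entropic bound is not attained: $Q^{\rm IO,IO}(U_\theta)<1-\frac12h_2(\varepsilon)$.*

*(c) As $\theta\to0$,*

$$Q^{\rm IO,IO}(U_\theta)=1-h_2(\varepsilon)+2\varepsilon\log\Big(\frac e\pi\ln\frac1\varepsilon\Big)+o(\varepsilon). \tag{9}$$

The middle term of Eq. (8) comes from the trace norm and forces $g\le s/2$ on $[-1,1]$. For small $\theta$, this constraint becomes active at a distance of order $1/\ln(1/\varepsilon)$ from the origin. That scale produces the iterated logarithm (Appendix D).

To leading order, a small misalignment thus costs as much as a bit-flip channel with the same flip probability, although nothing reaches an environment. The coherence in the output improves the rate only in the next order.

### C. Superadditivity

Equation (7) with $N=2$ and Theorem 3(b) give the following.

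**Corollary 4.** *For every $0<\theta<\pi/4$,*

$$Q^{\rm IO,IO}(U_\theta\otimes F_2)=\tfrac32-\tfrac12h_2(\varepsilon)>Q^{\rm IO,IO}(U_\theta)+Q^{\rm IO,IO}(F_2).$$

The nonadditivity found in Ref. [5] uses a channel that discards its input and outputs coherence. Here both channels are unitary. Table I compares the examples.

**Table I.** Rates in qubits per use, for $0<\theta<\pi/4$.

| $V$ | $\max_pI(X;Y)$ | $Q^{\rm IO,IO}(V)$ | $Q_{\rm ent}(V)$ |
|---|---|---|---|
| $F_N$ | $0$ | $\frac12\log N$ | $\frac12\log N$ |
| $U_\theta$ | $1-h_2(\varepsilon)$ | $1-s_*/\ln2$ | $1-\frac12h_2(\varepsilon)$ |
| $U_\theta\otimes F_2$ | $1-h_2(\varepsilon)$ | $\frac32-\frac12h_2(\varepsilon)$ | $\frac32-\frac12h_2(\varepsilon)$ |

## V. Discussion and open questions

For a noiseless channel, the rate available to two incoherent parties is fixed by three norms and by complex analysis in the entries of one matrix. Counting coherence gives the correct rate in the presence of a large Fourier channel, but can underestimate the loss of a single qubit channel by a factor approaching two.

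Our theorems do not cover noisy channels or MIO encoders. With noise, each codeword has a mixed output, and the selection of nearly orthogonal vectors in Lemma 7 does not carry over directly. It is open whether a formula like Eq. (4) still holds.

We also have no closed form for $s_*$ at a fixed angle, and no efficient algorithm for Eq. (4). A bound on the degree of nearly optimal discs would be a step toward one.

## Appendix A: Technical preliminaries

### 1. Quoted results

We use the following results.

**(Q1) Disc theorem** [6]. Let $f:\mathbb C^k\to[-\infty,\infty)$ be upper semicontinuous. Define $u(Z_0)$ as the infimum of $\frac1{2\pi}\int f(Z(e^{i\alpha}))\,d\alpha$ over maps $Z$ holomorphic near the closed unit disc with $Z(0)=Z_0$. Then $u$ is plurisubharmonic or identically $-\infty$. By Taylor approximation and Fatou's lemma, polynomial maps give the same infimum.

**(Q2) Polynomial hulls** [13, Theorem 4.3.4]. Let $K\subset\mathbb C^k$ be compact. If a plurisubharmonic function on $\mathbb C^k$ is larger at $Z_0$ than its supremum on $K$, then some polynomial $f$ has $|f(Z_0)|>\sup_K|f|$.

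**(Q3) Matrix Chernoff bound** [14, Theorem 5.1.1]. Independent random $k\times k$ matrices $0\le X_i\le I$ satisfy $\mathbb E\|\sum X_i\|_\infty\le(e-1)\|\sum\mathbb EX_i\|_\infty+\ln k$.

**(Q4) Principal submatrices** [8; 9, Proposition 5.1]. There is $c>0$ with the following property. For $0<\delta<1$, every Hermitian $M\times M$ matrix $T$ with zero diagonal has a principal submatrix of size at least $c\delta^2M$ and operator norm at most $\delta\|T\|_\infty$.

**(Q5) Incoherent decoding on a subcode** [5, Lemma 12, for one Kraus operator]. Consider an encoder of dimension $M\ge2$ and a contraction $\Lambda:B^n\to\mathbb C^M$ with $\|\Lambda|y\rangle\|_{\ell_1}\le K$ for all $y$. Let $F$ be the fidelity (1) for the single decoding operator $\Lambda$. For $1\le m\le M$, the restriction of the encoder to some $m$ logical basis states has an IO decoder with $\sqrt{F_e}\ge\sqrt F-K\sqrt{m/M}$.

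For an alphabet of size $k$, there are at most $(n+1)^k$ types of length $n$. The class $T_p$ of strings of type $p$ satisfies $|T_p|\,p^n(x)\ge(n+1)^{-k}$ for $x\in T_p$ [15]. For the maximum principle, the three-lines theorem, gluing and removable singularities of subharmonic functions, see Ref. [16]. The symbol $\operatorname{poly}(n)$ denotes a factor bounded by a fixed polynomial in $n$.

### 2. Feasible pairs

**Lemma 5.** *The feasible pairs form a compact convex set that contains $(p,0)$ for every $p$. A pair is feasible if and only if it has a certificate.*

*Proof.* A certificate is subharmonic along every disc, so it implies Eq. (3). Conversely, apply (Q1) to $\log\mu_{p,R}$. The resulting function $u$ satisfies $u\le\log\mu_{p,R}$, by using constant discs. It inherits the homogeneity in Eq. (5). If $(p,R)$ is feasible, then $0\le u(V)\le\log\|V\sqrt p\|_2=0$.

For $R=0$, the minimum in Eq. (2) is $\|G\sqrt p\|_2$, whose logarithm is a certificate. The constant disc bounds $R$ from above. By Fatou's lemma, each $J_G$ is upper semicontinuous in $(p,R)$, so the feasible set is closed.

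Finally, $\|G\sqrt p\|_2^2=\operatorname{tr}GpG^\dagger$ and $\|G\sqrt p\|_1=\operatorname{tr}\sqrt{GpG^\dagger}$ are concave in $p$. Hence $\log\mu_{p,R}(G)$ is a minimum of concave functions of $(p,R)$, and each $J_G$ is concave. ∎

By mixing with the uniform distribution at rate zero, we can approximate every feasible pair by feasible pairs whose $p$ has full support.

### 3. Symmetric tensors

Give the $d_B\times d$ matrices the inner product $\langle Z',Z\rangle=\operatorname{tr}Z'^\dagger Z$. Every homogeneous polynomial of degree $n$ on this space can be written as $P(Z)=\operatorname{tr}W^\dagger Z^{\otimes n}$. Here $W:A^n\to B^n$ is unique if we require invariance under simultaneous permutations of the $n$ inputs and outputs.

**Lemma 6.** *For such $P$ and $W$, and for $p$ of full support,*

$$\|W\|_2\le\operatorname{poly}(n)\sup_{\|Z\|_2\le1}|P(Z)|, \tag{A1}$$

$$\|W\|_\infty\le\operatorname{poly}(n)\sup_{\|Z\|_1\le1}|P(Z)|, \tag{A2}$$

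$$\max_y\sum_x\sqrt{p^n(x)}\,|W_{yx}|\le\operatorname{poly}(n)\sup_{\|Zp^{-1/2}\|_{\rm r}\le1}|P(Z)|. \tag{A3}$$

*The polynomial factors depend only on $d$ and $d_B$.*

*Proof.* As in Ref. [7], a symmetric unit vector $\psi$ in a tensor power of a fixed Hilbert space has the expansion

$$\psi=k_n\int\langle a^{\otimes n},\psi\rangle\,a^{\otimes n}\,da.$$

The integral is over uniformly random unit vectors, and $k_n=\operatorname{poly}(n)$ is the dimension of the symmetric subspace. Applying this to $W/\|W\|_2$ gives Eq. (A1).

For Eq. (A2), let $\psi$ be the spectral projector for the largest eigenvalue of $W^\dagger W$, rescaled so that $\|\psi\|_2=1$. Put $\chi=W\psi/\|W\|_\infty$. Both are symmetric unit vectors in tensor powers of matrix spaces, and $\operatorname{tr}W^\dagger\chi\psi^\dagger=\|W\|_\infty$. Expanding both writes $\chi\psi^\dagger$ as a combination of matrices $(ba^\dagger)^{\otimes n}$ with total weight $\operatorname{poly}(n)$. Each has $\|ba^\dagger\|_1\le\|b\|_2\|a\|_2=1$.

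For Eq. (A3), fix a string $y$ of type $r$ and a joint type $\tau$ with this marginal. The entries of $W$ have a common value $W_\tau$ on $T_\tau$. The corresponding monomial of $P$ has coefficient $|T_\tau|\overline{W_\tau}$. Apply Cauchy's estimate on the torus $|Z_{ba}|=r_b\sqrt{p_a}$, on which $\|Zp^{-1/2}\|_{\rm r}=1$. For $(x,y)\in T_\tau$, it bounds

$$|T_\tau|\,|W_\tau|\,r^n(y)\sqrt{p^n(x)}$$

by the supremum in Eq. (A3). Exactly $|T_\tau|/|T_r|$ strings $x$ have joint type $\tau$ with $y$, and $|T_r|\,r^n(y)\ge(n+1)^{-d_B}$. Summing over $\tau$ completes the proof. ∎

## Appendix B: Proof of the capacity formula

### 1. Achievability

The first lemma makes precise the three requirements on a decoder described in Sec. III.

**Lemma 7 (Codes from approximate outputs).** *Let $R>0$ and let $x$ have distribution $p^n$. Suppose that for all large $n$ there are vectors $w_x\in B^n$ with*

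$$\mathbb E\big\|w_x-V_n|x\rangle\big\|^2\to0,\qquad \mathbb E|w_x\rangle\langle w_x|\le2^{-nR}I,\qquad \max_y\mathbb E|\langle y|w_x\rangle|\le2^{-nR}. \tag{B1}$$

*Then $Q^{\rm IO,IO}(V)\ge R$.*

*Proof.* Condition on the event that the squared error is at most twice its mean. This event has probability at least $1/2$, and on it $\|w_x\|\ge1/2$ for large $n$. Normalize the vectors. We now have unit vectors with $\|w_x-V_n|x\rangle\|\to0$ uniformly, and the last two bounds in Eq. (B1) hold with an extra factor $8$.

Draw $M=\lceil2^{nR}\rceil$ independent strings $x_i$ from the conditioned distribution. Write $w_i=w_{x_i}$ and

$$X_i=|w_i\rangle\langle w_i|\;\oplus\;\sum_y|\langle y|w_i\rangle|\;|y\rangle\langle y|.$$

Then $0\le X_i\le I$ and $\|\sum_i\mathbb EX_i\|_\infty\le16$. By (Q3), some realization has $\|\sum_iX_i\|_\infty\le K$ with $1\le K=O(n)$.

The Gram matrix $\Gamma$ of the $w_i$ has unit diagonal and $0\le\Gamma\le KI$. Apply (Q4) to $\Gamma-I$ with $\delta=1/(nK)$. It selects $M'\ge cM/(nK)^2$ indices whose Gram matrix is within $1/n$ of the identity in operator norm. The selected strings are distinct, since a repetition would give an off-diagonal entry equal to one. Thus $|i\rangle\mapsto|x_i\rangle$ is an IO encoder on these indices.

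With the sum restricted to the selected indices, put

$$\Lambda=(1+1/n)^{-1/2}\sum_i|i\rangle\langle w_i|.$$

This is a contraction, and $\|\Lambda|y\rangle\|_{\ell_1}\le K$ for every $y$. Its fidelity tends to one, because $\langle w_i|V_n|x_i\rangle\to1$ uniformly. Now (Q5) with $m=\lfloor M'/(nK^2)\rfloor$ gives IO codes with $F_e\to1$ and $\log m=nR-O(\log n)$. ∎

Fix a feasible pair $(p,R)$ with $p$ of full support. Put $\Omega=V\sqrt p$, so that $\|\Omega\|_2=1$. Also put $\nu(Z)=\mu_{p,R}(Zp^{-1/2})$. This is a minimum of three norms, one of which is $\|Z\|_2$.

**Lemma 8 (Amplification).** *For every $\eta>0$ and all large $n$, there are permutation-invariant operators $W_n$ with*

$$\|W_n-\Omega^{\otimes n}\|_2\to0,\qquad|\operatorname{tr}W_n^\dagger Z^{\otimes n}|\le2^{\eta n}\nu(Z)^n\quad\text{for all }Z.$$

*Proof.* Fix a small $\delta>0$ and put $\gamma=\delta^2/2$.

*A polynomial that is large at $\Omega$.* The set $K=\{\nu\le1\}$ is compact and invariant under multiplication by phases. If $u$ is a certificate, then $u(Zp^{-1/2})$ is nonpositive on $K$ and positive at $Z_0=e^{\gamma/2}\Omega$. By (Q2), there is a polynomial $f$ with $|f(Z_0)|>1=\sup_K|f|$.

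The power $f^m$ has $O(m)$ homogeneous components. Averaging over phases shows that each is bounded by one on $K$. For large $m$, one of them has modulus greater than one at $Z_0$, and its degree $k$ is positive. After rescaling, we obtain a homogeneous $f_1$ with $f_1(\Omega)=1$ and $|f_1|\le e^{\gamma k/2}\nu^k$.

Write $n=jk+l$ with $0\le l<k$, and set $P(Z)=f_1(Z)^j\langle\Omega,Z\rangle^l$. Since $|\langle\Omega,Z\rangle|$ is at most a constant times $\nu(Z)$, for large $n$ we have

$$P(\Omega)=1,\qquad|P|\le e^{\gamma n}\nu^n. \tag{B2}$$

*Removing the components orthogonal to $\Omega^{\otimes n}$.* Define

$$\Pi_zZ=\langle\Omega,Z\rangle\Omega+z\big(Z-\langle\Omega,Z\rangle\Omega\big).$$

For $|z|=1$, this map preserves $\|\cdot\|_2$. By equivalence of norms, $\nu(\Pi_{e^{i\alpha}}Z)\le(1+C|\alpha|)\nu(Z)$ with $C$ depending only on $V$, $p$ and $R$.

We use Carleman's formula [17]. Consider the function on the unit circle that equals $\delta(\pi-\delta)$ for $|\alpha|\le\delta$ and $-\delta^2$ elsewhere. It has mean zero. It is therefore the boundary value of $\ln|\Phi|$ for a bounded holomorphic function $\Phi$ on the unit disc with $\Phi(0)=1$. The mean value property gives

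$$\langle\Omega,Z\rangle^n=P(\Pi_0Z)=\frac1{2\pi}\int_{-\pi}^\pi P(\Pi_{e^{i\alpha}}Z)\,\Phi(e^{i\alpha})^n\,d\alpha.$$

The part of the integral over $|\alpha|\le\delta$ is a homogeneous polynomial in $Z$. Let $W_n$ be its coefficient operator. By Eq. (B2), this part is bounded by $e^{(\gamma+\pi\delta+C\delta)n}\nu(Z)^n$, which is at most $2^{\eta n}\nu(Z)^n$ for small $\delta$.

The remaining part has coefficient operator $\Omega^{\otimes n}-W_n$ and is bounded by $e^{(\gamma-\delta^2)n}\|Z\|_2^n$. Equation (A1) gives $\|W_n-\Omega^{\otimes n}\|_2\le\operatorname{poly}(n)e^{-\delta^2n/2}$. ∎

*Achievability of the capacity formula.* Take $w_x=W_n|x\rangle/\sqrt{p^n(x)}$. Then

$$\mathbb E\big\|w_x-V_n|x\rangle\big\|^2=\|W_n-\Omega^{\otimes n}\|_2^2\to0.$$

Equations (A2) and (A3), with the second and third terms of $\nu$, give

$$\mathbb E|w_x\rangle\langle w_x|=W_nW_n^\dagger\le\operatorname{poly}(n)\,2^{-n(R-2\eta)}I,$$

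$$\mathbb E|\langle y|w_x\rangle|=\sum_x\sqrt{p^n(x)}\,|(W_n)_{yx}|\le\operatorname{poly}(n)\,2^{-n(R-\eta)}.$$

By Lemma 7, the capacity is at least $R-3\eta$. Let $\eta\to0$, and use the remark after Lemma 5 to remove the assumption of full support. ∎

### 2. Converse

Consider an $n$-use code with an IO encoder, a MIO decoder $\mathcal D$, dimension $M\ge2^{nR}$ and fidelity $F_e>0$. Put $c_n=(n+1)^d$.

*One encoding and one decoding operator.* As in Lemma 9 of Ref. [5], we first select a branch of the encoder. Its incoherent Kraus operators satisfy $\sum_j\|E_j\|_2^2=M$. By Eq. (1), one of them, $E=\sum_ie_i|x_i\rangle\langle i|\ne0$, obeys

$$\sum_a|\operatorname{tr}D_aV_nE|^2\ge MF_e\|E\|_2^2.$$

Choose a unit vector $(\lambda_a)$ such that, for $\Lambda=\sum_a\lambda_aD_a$, the left-hand side equals $|\operatorname{tr}\Lambda V_nE|^2$. The Cauchy–Schwarz inequality gives

$$\|\Lambda\|_\infty\le1,\qquad\Lambda|y\rangle\langle y|\Lambda^\dagger\le\mathcal D(|y\rangle\langle y|).$$

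The last operator is a diagonal state. Evaluate the operator inequality on a vector whose entries have modulus one and the phases of $\Lambda|y\rangle$. This gives $\|\Lambda|y\rangle\|_{\ell_1}\le1$.

Put $b_i=\langle i|\Lambda V_n|x_i\rangle$. Since $\operatorname{tr}\Lambda V_nE=\sum_ie_ib_i$, we have $\sum_i|b_i|^2\ge MF_e$. For each string $x$, we also have $\sum_{i:x_i=x}|b_i|^2\le\|\Lambda V_n|x\rangle\|^2\le1$.

Choose a type $p$ for which the indices with $x_i\in T_p$ contribute at least $MF_e/c_n$ to $\sum_i|b_i|^2$. Define

$$W=\Lambda^\dagger\sum_{i:\,x_i\in T_p}b_i|i\rangle\langle x_i|.$$

The sum has orthogonal columns of norm at most one. Hence

$$\|W\|_\infty\le1,\qquad\max_y\sum_x|W_{yx}|\le1,\qquad\operatorname{tr}W^\dagger V_n\ge MF_e/c_n. \tag{B3}$$

The nonzero columns of $W$ lie in a set $S\subseteq T_p$ with $|S|\le M$.

*The polynomial of the code.* Set $P(G)=M^{-1}\operatorname{tr}W^\dagger G^{\otimes n}$. The second bound in Eq. (B3) gives $|P(G)|\le M^{-1}\|G\|_{\rm r}^n$.

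The polynomial is unchanged if we replace $W$ by its average $\bar W$ over simultaneous permutations. Let $\omega$ be the common value of $p^n$ on $T_p$. Then

$$P(G)=\frac1{M\sqrt\omega}\operatorname{tr}\bar W^\dagger(G\sqrt p)^{\otimes n}.$$

A random permutation of $S$ contains any given string of $T_p$ with probability $\kappa=|S|/|T_p|\le c_nM\omega$. Each column of $\bar W$ therefore has norm at most $\kappa$, so

$$\|\bar W\|_2\le\kappa\sqrt{|T_p|}\le M\sqrt{c_n\omega}.$$

Let $\Pi$ be the projector onto the span of the randomly permuted set $S$. For every vector $v$,

$$\|\bar Wv\|\le\mathbb E\|\Pi v\|\le\sqrt\kappa\,\|v\|,$$

so $\|\bar W\|_\infty\le\sqrt{c_nM\omega}$. Hölder's inequality now gives

$$|P(G)|\le\sqrt{c_n}\,\|G\sqrt p\|_2^n,\qquad|P(G)|\le\sqrt{c_n/M}\,\|G\sqrt p\|_1^n.$$

Altogether, $|P|\le\sqrt{c_n}\,\mu_{p,R}^n$ and $P(V)\ge F_e/c_n$.

*Restriction to a disc.* For every disc $G$ through $V$, the function $\log|P(G(z))|$ is subharmonic. Its mean value inequality gives

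$$\log F_e\le\tfrac32\log c_n+n\inf_GJ_G(p,R).$$

The infimum is upper semicontinuous in $p$, so it attains its maximum over the simplex. If $R$ exceeds the right-hand side of Eq. (4), this maximum is negative. This proves the exponential bound and completes the proof of Theorem 1. ∎

## Appendix C: Proof of the entropic bounds

Write $Q_p=\frac12[H(Y)+I(X;Y)]=H(Y)-\frac12H(Y|X)$.

### 1. Upper bound

Let $u$ be a certificate for $(p,R)$, where $p$ has full support. Define $G(z)_{yx}=V_{yx}(q_y/|V_{yx}|)^z$ when $V_{yx}\ne0$, and set the other entries to zero. Then $G(0)=V$, and $u(G(z))$ is subharmonic and bounded above on vertical strips.

On $\operatorname{Re}z=1$ we have $\|G(z)\|_{\rm r}\le1$, so $u(G(z))\le-R$. On $\operatorname{Re}z=-\delta$,

$$u(G(z))\le\log\|G(z)\sqrt p\|_2=\tfrac12\log\mathbb E\big(|V_{YX}|/q_Y\big)^{2\delta}=\delta Q_p+O(\delta^2).$$

The three-lines theorem gives $0=u(V)\le[\delta Q_p-\delta R+O(\delta^2)]/(1+\delta)$. Letting $\delta\to0$ yields $R\le Q_p$. Theorem 1 and the remark after Lemma 5 prove the upper bound in Eq. (6). ∎

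### 2. A parallel Fourier channel

For any joint input distribution, the Fourier channel adds at most $\log N$ to $H(Y)$ and exactly $\log N$ to $H(Y|X)$. Thus Eq. (6) gives the upper bound in Eq. (7).

For achievability, fix $p$ and $\delta>0$. Call a pair of strings $(x,y)$ typical if

$$|\langle y|V_n|x\rangle|^2\ge2^{-n(H(Y|X)+\delta)},\qquad q^n(y)\le2^{-n(H(Y)-\delta)}.$$

Obtain $v_x$ from $V_n|x\rangle$ by setting its atypical entries to zero. By the law of large numbers, $\mathbb E\|v_x-V_n|x\rangle\|^2\to0$.

Since $q^n(y)=\mathbb E|\langle y|V_n|x\rangle|^2$, every $y$ satisfies

$$\mathbb E|\langle y|v_x\rangle|\le2^{-n(Q_p-2\delta)},\qquad\Pr_x[(x,y)\text{ typical}]\le2^{-n(I(X;Y)-2\delta)}.$$

The Cauchy–Schwarz inequality gives $|v_x\rangle\langle v_x|\le\sum_{y:(x,y)\text{ typical}}|y\rangle\langle y|$. Hence $\mathbb E|v_x\rangle\langle v_x|\le2^{-n(I(X;Y)-2\delta)}I$.

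Now take $w_{x,x'}=v_x\otimes F_N^{\otimes n}|x'\rangle$, with $x'$ uniform and independent of $x$. These vectors satisfy Eq. (B1) with

$$R=\min\{Q_p+\tfrac12\log N,\;I(X;Y)+\log N\}-2\delta.$$

The first term is the minimum, because $H(Y|X)\le\log d_B\le\log N$. Lemma 7 proves Eq. (7). ∎

## Appendix D: Qubit rotations

Put $t=\tan\theta$, and let $h$ be the binary entropy in natural units. The function $\phi$ is strictly convex in $\ln r$. Its tangent of slope $\kappa\in(0,1)$ is

$$\ell_\kappa(r)=\kappa\ln r+\tfrac12h(\kappa)\le\phi(r),$$

with equality at $r_\kappa=\sqrt{\kappa/(1-\kappa)}$. In particular, $r_\varepsilon=t$.

### 1. Reduction to the plane

*Proof of Theorem 3(a).* Conjugation by $\sigma_x$ fixes $U_\theta$ and exchanges the two input probabilities in Eq. (2). By convexity of the feasible set, the uniform $p$ is optimal. For this $p$ and $R=1-s/\ln2$,

$$\mu_{p,R}(aI+b\sigma_x)=\min\Big\{\sqrt{|a|^2+|b|^2},\;\;e^{s/2}\frac{|a+b|+|a-b|}2,\;\;e^s\max\{|a|,|b|\}\Big\}.$$

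If $u$ is a certificate, then $g(\zeta)=(\ln2)\,u(I+\zeta\sigma_x)$ satisfies Eq. (8). Since $U_\theta=\cos\theta\,(I+it\sigma_x)$, it also satisfies $g(it)=\phi(t)$.

Conversely, given $g$, the function $\ln|a|+g(b/a)$ is plurisubharmonic for $a\ne0$ and is bounded by $\ln\mu_{p,R}(aI+b\sigma_x)$. It therefore extends plurisubharmonically to $\mathbb C^2$ with the same bound. Compose it with the linear projection $G\mapsto\frac12(G+\sigma_xG\sigma_x)$ onto the span of $I$ and $\sigma_x$. This projection increases none of the three norms, so division by $\ln2$ gives a certificate. ∎

By Eq. (6), $\frac12h(\varepsilon)\le s_*\le h(\varepsilon)$.

### 2. Strictness of the entropic bound

*Proof of Theorem 3(b).* Suppose that $g$ exists for $s=\frac12h(\varepsilon)=\ell_\varepsilon(1)$. Put $v(\zeta)=g(\zeta)-\ell_\varepsilon(|\zeta|)$. This function is subharmonic away from zero, and $v(it)=0$.

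By Eq. (8), $v\le0$ on both boundary circles of the annulus $t<|\zeta|<1$. At real points of the annulus near $1$, the bound $g\le s/2$ gives $v<0$. The strong maximum principle then gives $v<0$ throughout the annulus.

Fix $r_1\in(t,1)$. Upper semicontinuity makes the maximum of $v$ on $|\zeta|=r_1$ negative. Comparison with a multiple of $\ln(|\zeta|/t)$ gives

$$v(\zeta)\le-c\,(|\zeta|-t)\qquad(t\le|\zeta|\le r_1)$$

for some $c>0$. On both sides of the circle $|\zeta|=t$, we also have $v\le\phi-\ell_\varepsilon=O((|\zeta|-t)^2)$.

On a small circle of radius $\rho$ around $it$, at least a third of the points have $|\zeta|\ge t+\rho/2$. The mean of $v$ on this circle is thus at most $-c\rho/6+O(\rho^2)$, which is negative for small $\rho$. This contradicts $v(it)=0$. ∎

### 3. Small rotations

Put $L=\ln(1/\varepsilon)$ and $c_0=1-\ln2$. Equation (9) is equivalent to

$$\frac{s_*}2=\frac{h(\varepsilon)}2-\varepsilon\Big(\ln\frac{2L}\pi+c_0\Big)+o(\varepsilon). \tag{D1}$$

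Both bounds use the exponent in Kapteyn's inequality for Bessel functions [18],

$$k(z)=\operatorname{Re}w+\ln\frac{|z|}{|1+w|},\qquad w=\sqrt{1-z^2},\quad\operatorname{Re}w\ge0.$$

Let $\Sigma=\{z\in\mathbb R:|z|\ge1\}$.

**Lemma 9.** *The function $k$ is subharmonic on $\mathbb C$, continuous away from $0$, harmonic outside $\Sigma\cup\{0\}$, and zero on $\Sigma$. It satisfies $k(z)\le|\operatorname{Im}z|$ everywhere and $k(z)=|\operatorname{Im}z|+O(1/|z|)$ at infinity. There is a constant $C_1$ such that, for $\lambda\ge1$ and $0<\lambda|\zeta|\le\frac12$,*

$$\big|k(\lambda\operatorname{artanh}\zeta)-\ln(\lambda|\zeta|)-c_0\big|\le C_1\lambda^2|\zeta|^2. \tag{D2}$$

*Proof.* Off $\Sigma$, the root $w$ is holomorphic and $k-\ln|z|$ is harmonic. Since $z^2=(1-w)(1+w)$,

$$k=\operatorname{Re}w+\tfrac12\ln\Big|\frac{1-w}{1+w}\Big|.$$

On $\Sigma$ we have $w=i\beta$ with $\beta$ real, so $k=0$ for either sign of $\beta$. The derivative of $k$ with respect to $\operatorname{Re}w$ is there $\beta^2/(1+\beta^2)$. Hence $k\ge0$ near each point of $\Sigma\setminus\{\pm1\}$, which gives the mean value inequality at these points. The points $\pm1$ are removable because $k$ is continuous there.

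The expansions $w=\pm iz+O(1/|z|)$ at infinity and $w=1+O(z^2)$ at zero give the two estimates, using $\operatorname{artanh}\zeta=\zeta(1+O(\zeta^2))$ for the second. On $(-1,1)$ we have $k=w-\operatorname{artanh}w\le0$. The maximum principle in each half-plane then gives $k\le|\operatorname{Im}z|$. ∎

The function $\operatorname{artanh}$ maps the unit disc onto the strip $|\operatorname{Im}z|<\pi/4$, and maps $(-1,1)$ onto the real axis. In the rest of the proof, $\varepsilon$ is sufficiently small.

*Lower bound on $s_*$.* Let $g$ satisfy the conditions of Theorem 3(a) with $s=s_*\le h(\varepsilon)$. Put

$$\kappa=\varepsilon(1-L^{-2}),\qquad\lambda=\frac4\pi\Big(\frac{h(\varepsilon)}{2\kappa}+1\Big)=\frac{2L}\pi(1+o(1)).$$

The function

$$v(\zeta)=g(\zeta)-\frac s2-\kappa\,k(\lambda\operatorname{artanh}\zeta)$$

is subharmonic on the open set defined by $r_\kappa<|\zeta|<1$ and $\lambda\operatorname{artanh}\zeta\notin\Sigma$. This set contains $it$. The upper limit of $v$ is nonpositive at every boundary point outside the inner circle:

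- On the two real slits, $g\le s/2$ and $k=0$.
- On the unit circle away from $\pm1$, $g\le s$ and $\kappa k\ge\kappa(\lambda\pi/4-1)\ge s/2$.
- At $\pm1$, $\limsup g\le s/2$ and $\liminf k\ge0$.

Write $\psi(r)=\phi(r)-\kappa\ln r$ and $C=s/2+\kappa(\ln\lambda+c_0)$. By Eq. (D2),

$$\max_{|\zeta|=r_\kappa}v\le\psi(r_\kappa)-C+O(\varepsilon^2L^2),\qquad v(it)=\psi(t)-C+O(\varepsilon^2L^2).$$

The difference $\psi(t)-\psi(r_\kappa)$ is half the binary relative entropy of $\kappa$ with respect to $\varepsilon$, in natural units. It equals $\frac14\varepsilon L^{-4}(1+o(1))$, which dominates the error terms. Thus $v(it)$ exceeds the maximum on the inner circle, and the maximum principle forces $v(it)\le0$.

Since $\psi(t)\ge\psi(r_\kappa)=\frac12h(\kappa)=\frac12h(\varepsilon)-O(\varepsilon/L)$, we conclude that

$$\frac{s_*}2\ge\frac{h(\varepsilon)}2-\kappa(\ln\lambda+c_0)-o(\varepsilon).$$

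This is the lower bound in Eq. (D1).

*Upper bound on $s_*$.* Fix a small $\eta>0$, independent of $\varepsilon$. Now put

$$\kappa=(1+\eta)\varepsilon,\qquad\rho=1-\eta,\qquad\lambda=(1-2\eta)\frac{2L}\pi,\qquad r_0=\frac\eta\lambda.$$

For $|\zeta|<1/\rho$, define the subharmonic function

$$g_1(\zeta)=c+\kappa\,k\big(\lambda\operatorname{artanh}(\rho\zeta)\big),\qquad c=\ell_\varepsilon(r_0)-\kappa\big[\ln(\eta\rho)+c_0-C_1\eta^2\big].$$

For small $\eta$ the bracket is negative, so $\ell_\varepsilon(r_0)\le c$. With an absolute implied constant,

$$c=\frac{h(\varepsilon)}2-\varepsilon\Big(\ln\frac{2L}\pi+c_0\Big)+O\big(\varepsilon\eta\ln(1/\eta)\big). \tag{D3}$$

For $0<r=|\zeta|\le r_0$, Eq. (D2) gives

$$0\le g_1(\zeta)-\ell_\varepsilon(r)-\eta\varepsilon\ln(r/r_0)\le2C_1\eta^2\kappa.$$

Thus $g_1\ge\ell_\varepsilon$ on $r=r_0$. If $\eta$ is small, then also $g_1\le\ell_\varepsilon$ for $r\le r_0/2$.

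Define $g_2=\max\{g_1,\ell_\varepsilon\}$ for $r\le r_0$, and $g_2=g_1$ for $r_0<r<1/\rho$. By gluing, $g_2$ is subharmonic. Lemma 9 and $\ell_\varepsilon(r_0)\le c$ give

$$g_2(\zeta)\le c+\kappa\lambda\,|\operatorname{Im}\operatorname{artanh}(\rho\zeta)|. \tag{D4}$$

Set $s=2c+\eta\varepsilon$, so that $s=\varepsilon L(1+o(1))$. We check the three bounds of Eq. (8) on the disc $r\le1+\eta/2$.

1. For the third bound, Eq. (D4) gives $g_2\le c+\kappa\lambda\pi/4\le c+(1-\eta)\varepsilon L/2\le s$.

2. For the first bound, $g_2=\ell_\varepsilon\le\phi$ when $r\le r_0/2$, with equality at $r=t$. For larger $r$, we have $g_2\le s\le\phi(r_0/2)\le\phi(r)$, because $\phi(r_0/2)$ is of order $L^{-2}$.

3. For the second bound, write $\beta=|\operatorname{Im}\zeta|$. On this disc, $|\operatorname{Im}\operatorname{artanh}(\rho\zeta)|\le C_\eta\beta$ for a constant depending only on $\eta$. The triangle inequality gives $\ln\frac{|1+\zeta|+|1-\zeta|}2\ge\phi(\beta)\ge\beta^2/4$. By Eq. (D4),
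$$g_2\le c+(C_\eta\kappa\lambda)^2+\beta^2/4\le s/2+\beta^2/4,$$
since $(C_\eta\kappa\lambda)^2=O(\varepsilon^2L^2)\le\eta\varepsilon/2$.

Finally, let $g=\max\{g_2,\ln r\}$ on this disc and $g=\ln r$ outside it. On its boundary, $g_2\le s<\ln(1+\eta/2)$, so $g$ is subharmonic on $\mathbb C$. The function $\ln r$ obeys all three bounds in Eq. (8), and $g(it)=\phi(t)$. Hence $s_*\le2c+\eta\varepsilon$.

Inserting Eq. (D3), and letting first $\varepsilon$ and then $\eta$ tend to zero, proves the upper bound in Eq. (D1). This completes the proof of Theorem 3(c). ∎
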